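\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Vicious Walkers, Rolle's Theorem, \\
and Gaussian Orthogonal Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Katori and Tanemura determined the diffusion scaling limit of the
final positions of a fixed number of symmetric simple random
walkers conditioned not to meet. They expressed it by a Schur
function for integer starting points, found the long-time
asymptotics of the limiting survival probability, and identified
the limit for walkers started from the origin with the eigenvalue
distribution of the Gaussian orthogonal ensemble. We give a short
self-contained proof of these results. Rolle's theorem, applied to
a smooth interpolation of the binomial distribution, divides the
Vandermonde factor out of the transition probability before any
limit is taken. One dominated convergence argument then covers
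starting points that stay distinct in the limit and starting
points that all tend to the origin. The constant is found by
integration by parts. The dimension formula for Schur functions,
Selberg's integral and Pfaffians are not needed.
\\
PACS numbers: 05.40.-a, 05.50.+q, 02.50.Ey
\end{abstract}

\maketitle

Fisher \cite{Fis84} gave the name vicious walkers to random
walkers that are forbidden to meet. Their transition probability
is a determinant \cite{KM59,LGV}, whose terms almost cancel when
the walkers start close together. For Brownian motions, Grabiner
\cite{Gra99} resolved the cancellation by a Schur function and its
dimension formula, and computed the asymptotic survival
probability from Selberg's integral. With the same tools Katori
and Tanemura \cite{KT01} derived the scaling limit of the lattice
walkers and related it to the Gaussian orthogonal ensemble (GOE);
a functional limit theorem followed in \cite{KT02}. Later work
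treats finer asymptotics or more general walks, using Schur
expansions and saddle points \cite{Fei18}, higher-order local
limit theorems \cite{EK08}, coupling with Brownian motion
\cite{DW10}, or steepest descent \cite{AN26}. The constant in
these asymptotics is the normalization of the GOE, which has also
been evaluated by determinants and Pfaffians \cite{dB55,Meh}, by
tridiagonal matrices \cite{DE02}, and by the Kac--Rice formula
\cite{Nic24}.

In this Letter we prove the limit theorem of \cite{KT01} by
elementary calculus. As in that paper, we start from a determinant
and a one-walker local limit theorem. The simplification lies in
the two harder steps. The cancellation is removed exactly, on the
lattice, by a mean value formula for determinants that goes back
to Schwarz \cite{PS}. The GOE integral is reduced from $n$ to
$n-2$ variables by integrating by parts. Real starting points then
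need no approximation by rational ones, and no range of summation
has to be truncated. The same argument also proves the direct
passage from the lattice to the GOE, which in \cite{KT01} is
inferred from two successive limits.

Fix the number $n$ of walkers. Put $d=n(n-1)/2$,
$W=\{x\in{\bf R}^n: x_1<\cdots<x_n\}$, and
\[
\Delta(x)=\prod_{i<j}(x_j-x_i),\qquad
b_n(x)=\frac{\Delta(x)}{\prod_{j=1}^n (j-1)!}.
\]
All determinants are indexed by $1\le i,j\le n$. Let $R_k$ be the
vector of positions at time $k$ of $n$ independent symmetric
simple random walks with $R_0=2r$, where $r\in W\cap{\bf Z}^n$.
The walkers {\it survive} to time $m$ if $R_k\in W$ for
$0\le k\le m$. For even $m$ and $v\in{\bf Z}^n$, let $V_n(m;v|r)$
be the probability that they survive to time $m$ and $R_m=2v$.
The survival probability is $V_n(m|r)=\sum_v V_n(m;v|r)$.

For two equally spaced initial configurations, Krattenthaler
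{\it et al.} \cite{KGV00} found that $V_n(m|r)$ is asymptotic to
$a_nb_n(r)m^{-d/2}$, where
\[
a_n=\begin{cases}
(2^n/\pi)^{n/4}\prod_{i=1}^{n/2}(2i-2)!, & n\text{ even},\\[3pt]
(2^{n+1}/\pi)^{(n-1)/4}\prod_{i=1}^{(n-1)/2}(2i-1)!,
& n\text{ odd}.
\end{cases}
\]
We borrow only this notation. For $t>0$ and $x,y\in W$ define
\begin{align}
f_n(t;y|x)&=\det\left((2\pi t)^{-1/2}e^{-(x_j-y_i)^2/2t}\right),
\label{eqn:f}\\
{\cal N}_n(t;x)&=\int_W f_n(t;y|x)\,d^ny, \nonumber
\end{align}
and $g_n(t;y|x)=f_n(t;y|x)/{\cal N}_n(t;x)$. For walkers started
from the origin define
\begin{equation}
g_n(t;y|0)=c_n\,t^{-n(n+1)/4}e^{-|y|^2/2t}\Delta(y),
\label{eqn:g0}
\end{equation}
with $c_n=2^d/\{(2\pi)^{n/2}a_n\}$.

The theorem has three parts. In (i) and (iii) we let
$L\to\infty$; the even integer $m$ and the vectors $r,v$ depend
on $L$, and $m/L\to t>0$.

\smallskip
{\it (i) Suppose that $2r/\sqrt L\to x\in W$. Then
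\begin{equation}
(\sqrt L/2)^n\,V_n(m;v|r)\to f_n(t;y|x)
\label{eqn:local}
\end{equation}
whenever $2v/\sqrt L\to y\in W$. Moreover
$V_n(m|r)\to{\cal N}_n(t;x)>0$, and the law of $R_m/\sqrt L$,
given survival to time $m$, converges weakly to the law on $W$
with density $g_n(t;\cdot|x)$. If the $x_i$ are nonnegative
integers, then
\begin{align}
f_n(t;y|x)={}&(2\pi t)^{-n/2}\,
s_{\xi(x)}(e^{y_1/t},\dots,e^{y_n/t})\nonumber\\
&\times e^{-(|x|^2+|y|^2)/2t}\prod_{i<j}(e^{y_j/t}-e^{y_i/t}),
\label{eqn:schur}
\end{align}
where $\xi_i(x)=x_{n-i+1}-(n-i)$, and
$s_\lambda(z)=\det(z_i^{\lambda_j+n-j})/\det(z_i^{n-j})$ is the
Schur function.}

\smallskip
{\it (ii) For fixed $x,y\in W$, as $t\to\infty$,
\begin{align}
{\cal N}_n(t;x)&=2^{-d}a_nb_n(x)\,t^{-d/2}\,(1+{\cal O}(1/t)),
\label{eqn:N}\\
g_n(t;y|x)&=g_n(t;y|0)\,(1+{\cal O}(1/t)).
\label{eqn:gt}
\end{align}
For fixed $x\in W$ and $\tau>0$, as $t\to\infty$,
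\begin{equation}
(t/\tau)^{n/2}g_n(t;\sqrt{t/\tau}\,u\,|x)\to g_n(\tau;u|0),
\label{eqn:glim}
\end{equation}
both pointwise in $u\in W$ and in $L^1(W)$.}

\smallskip
{\it (iii) Suppose that $r/\sqrt L\to0$. Then the law of
$R_m/\sqrt L$, given survival to time $m$, converges weakly to the
law on $W$ with density $g_n(t;\cdot|0)$, and}
\begin{equation}
V_n(m|r)=a_nb_n(r)\,m^{-d/2}\,(1+o(1)).
\label{eqn:V}
\end{equation}

We begin the proof with two consequences of the definition
(\ref{eqn:f}). Removing common factors from rows and columns gives
\begin{equation}
f_n(t;y|x)=\frac{e^{-(|x|^2+|y|^2)/2t}}{(2\pi t)^{n/2}}
\det\left(e^{x_jy_i/t}\right).
\label{eqn:exp}
\end{equation}
This is (\ref{eqn:schur}), since reversing the columns in the
definition of the Schur function gives
$s_{\xi(x)}(z)\Delta(z)=\det(z_i^{x_j})$. Also, for every real
$\ell>0$,
\begin{equation}
f_n(t;y|x)=\ell^nf_n(\ell^2t;\ell y|\ell x).
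\label{eqn:scaling}
\end{equation}
Thus ${\cal N}_n(t;x)={\cal N}_n(1;x/\sqrt t)$, and $g_n$,
including (\ref{eqn:g0}), scales like $f_n$. So we may take $L=m$
and $t=1$ in (i) and (iii), and for (\ref{eqn:glim}) it suffices
to show that $g_n(1;\cdot|x)\to g_n(1;\cdot|0)$ as $x\to0$ in $W$.

The determinant formula \cite{KM59,LGV,Fis84} follows by induction
on time. Let $p_k$ be the $k$-step distribution of one walk
started from $0$, and fix $v\in W\cap{\bf Z}^n$. Let $q$ range
over weakly increasing integer vectors whose coordinates have a
common parity. Compare $\det(p_k(q_j-2v_i))$ with the probability
that walkers started from $q$ survive to time $k$ and end at $2v$.
Both vanish if $q\notin W$, and both equal ${\bf 1}\{q=2v\}$ if
$k=0$. For $q\in W$, the value of either at $(k+1,q)$ is the
average of its values at $(k,q+\sigma)$ over
$\sigma\in\{\pm1\}^n$, by multilinearity in one case and the
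Markov property in the other. Each $q+\sigma$ is again weakly
increasing with a common parity. Hence the two agree, and
\begin{equation}
V_n(m;v|r)=\det\big(p_m(2r_j-2v_i)\big).
\label{eqn:KM}
\end{equation}

We interpolate $p_m$ by the Fourier integral familiar from the
local limit theorem \cite{Fel}. For even $m\ge4$ put
$\varepsilon=2/\sqrt m$ and
\begin{align*}
\psi_m(\theta)&=\cos^m(\theta/\sqrt m)\,
{\bf 1}\{|\theta|\le\pi\sqrt m/2\},\\
\phi_m(z)&=\frac1{2\pi}\int
e^{{\rm i}\theta z}\psi_m(\theta)\,d\theta,\qquad z\in{\bf R},\\
D_m(x,y)&=\det\big(\phi_m(x_j-y_i)\big),\qquad x,y\in{\bf R}^n.
\end{align*}
We also allow $m=\infty$, with
$\psi_\infty(\theta)=e^{-\theta^2/2}$. Then $\phi=\phi_\infty$ is
the standard normal density and $D_\infty(x,y)=f_n(1;y|x)$. Each
$\phi_m$ is real and smooth. Fourier inversion gives
$p_m(2l)=\varepsilon\phi_m(\varepsilon l)$ for $l\in{\bf Z}$, so
(\ref{eqn:KM}) reads
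\begin{equation}
\varepsilon^{-n}V_n(m;v|r)=D_m(\varepsilon r,\varepsilon v),
\qquad v\in W\cap{\bf Z}^n.
\label{eqn:VD}
\end{equation}
For each $k\ge0$ there is a constant $C_k$, independent of $m$,
such that
\begin{equation}
|\phi_m^{(k)}(z)|\le\frac{C_k}{1+z^2},\quad
\lim_{m\to\infty}\|\phi_m^{(k)}-\phi^{(k)}\|_\infty=0.
\label{eqn:one}
\end{equation}
Indeed $\psi_m\in C^2({\bf R})$. The inequalities
$|\sin u|\le|u|$ and $0\le\cos u\le e^{-u^2/2}$ for
$|u|\le\pi/2$ bound $|\psi_m|$, $|\psi_m'|$ and $|\psi_m''|$ by
$(1+\theta^2)e^{-\theta^2/4}$. The first claim now follows from
\[
(1+z^2)\phi_m^{(k)}(z)=\frac1{2\pi}\int e^{{\rm i}\theta z}
(1-\partial_\theta^2)\big[({\rm i}\theta)^k\psi_m\big]d\theta .
\]
The second holds because
$\int|\theta|^k|\psi_m-\psi_\infty|\,d\theta\to0$ by dominated
convergence.

We come to the main step. If $h_1,\dots,h_n$ are smooth real
functions and $x\in W$, there are points $\eta_{ij}\in[x_1,x_n]$
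such that
\begin{equation}
\det\big(h_i(x_j)\big)
=b_n(x)\det\big(h_i^{(j-1)}(\eta_{ij})\big).
\label{eqn:mvt}
\end{equation}
To see this, let $P$ be the polynomial of degree less than $j$
that agrees with $h_i$ at $x_1,\dots,x_j$. By Lagrange's formula
its coefficient of degree $j-1$ is
\[
\gamma_{ij}=\sum_{k\le j}h_i(x_k)
\prod_{l\le j,\ l\ne k}(x_k-x_l)^{-1}.
\]
Thus $(\gamma_{ij})$ is $(h_i(x_j))$ times a triangular matrix
with determinant $1/\Delta(x)$. Since $h_i-P$ has $j$ zeros in
$[x_1,x_j]$, Rolle's theorem gives a zero $\eta_{ij}$ of its
$(j-1)$st derivative there. So
$\gamma_{ij}=h_i^{(j-1)}(\eta_{ij})/(j-1)!$, which proves
(\ref{eqn:mvt}).

With $h_i(z)=\phi_m(z-y_i)$ we obtain
\begin{equation}
\frac{D_m(x,y)}{b_n(x)}
=\det\big(\phi_m^{(j-1)}(\eta_{ij}-y_i)\big).
\label{eqn:key}
\end{equation}
The right side can be treated entry by entry. First, by
(\ref{eqn:one}), for $x$ in a bounded subset of $W$,
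\begin{equation}
\frac{|D_m(x,y)|}{b_n(x)}\le C\prod_{i=1}^n\frac1{1+y_i^2}
\label{eqn:dom}
\end{equation}
with $C$ independent of $m$, $x$ and $y$. Second, let
$m\to\infty$ or $m=\infty$, let $y'\to y$, and let $x'\in W$ tend
to $x\in W\cup\{0\}$. Then
\begin{equation}
\frac{D_m(x',y')}{b_n(x')}\to K(x,y)\equiv
\begin{cases}
f_n(1;y|x)/b_n(x), & x\in W,\\
\Delta(y)\prod_i\phi(y_i), & x=0.
\end{cases}
\label{eqn:lim}
\end{equation}
For $x\in W$ this is (\ref{eqn:one}) with $k=0$. For $x=0$ all the
$\eta_{ij}$ in (\ref{eqn:key}) tend to $0$, so the limit is
$\det(\phi^{(j-1)}(-y_i))$. As $\phi^{(j-1)}(-z)$ is $\phi(z)$
times a monic polynomial of degree $j-1$, this determinant equals
$\Delta(y)\prod_i\phi(y_i)$.

Equations (\ref{eqn:VD}) and (\ref{eqn:lim}) give
(\ref{eqn:local}), and show that $f_n\ge0$ on $W$. The $n!$
exponential functions of $y$ in the determinant (\ref{eqn:exp})
are linearly independent. So $f_n$, which is continuous and
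antisymmetric in $y$, does not vanish identically on $W$, and
${\cal N}_n>0$.

Now let $\varepsilon r\to x\in W\cup\{0\}$ and consider the step
function
\[
F_m(y)=\frac{V_n(m;\lfloor y/\varepsilon\rfloor\,|r)}
{\varepsilon^n\,b_n(\varepsilon r)},
\]
with integer parts taken coordinatewise. It vanishes off $W$, and
its integral is $V_n(m|r)/b_n(\varepsilon r)$. After
normalization it is the density, given survival, of
$R_m/\sqrt m+\varepsilon U$, where $U$ is independent and uniform
on $[0,1)^n$. By (\ref{eqn:VD}), (\ref{eqn:dom}), (\ref{eqn:lim})
and dominated convergence, $F_m\to K(x,\cdot)$ in $L^1(W)$. For
$x\in W$ this completes the proof of (i). For $x=0$ it proves
(iii), once we know that
\begin{equation}
A_n\equiv\int_W\Delta(y)\prod_{i=1}^n\phi(y_i)\,d^ny=2^{-d}a_n,
\label{eqn:A}
\end{equation}
because then $K(0,y)/A_n=g_n(1;y|0)$, and
$b_n(\varepsilon r)=2^dm^{-d/2}b_n(r)$. In the same way the case
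$m=\infty$ gives $f_n(1;\cdot|x)/b_n(x)\to K(0,\cdot)$ as $x\to0$
in $W$, pointwise and in $L^1(W)$. Hence
\begin{equation}
{\cal N}_n(1;x)/b_n(x)\to A_n,
\label{eqn:Nlim}
\end{equation}
and (\ref{eqn:glim}) follows on normalizing.

Next we prove (\ref{eqn:A}). Let
$\chi_n(y)={\rm sgn}\,\Delta(y)$, and let each $w_j$ be $\phi$
times a monic polynomial of degree $j-1$. Then
$n!\,A_n=\int_{{\bf R}^n}\chi_n(y)\det(w_j(y_i))\,d^ny$. By the
antisymmetry of $\chi_n$, the $n!$ terms of the determinant
contribute equally, so
\begin{equation}
A_n=\int_{{\bf R}^n}\chi_n(y)\prod_{j=1}^nw_j(y_j)\,d^ny .
\label{eqn:sign}
\end{equation}
For $n\ge2$ choose $w_j(z)=z^{j-1}\phi(z)$ for $j<n$, and
\[
w_n=-H',\qquad
H=\frac1\phi\Big(-\frac12\frac{d}{dz}\Big)^{n-2}\phi^2 .
\]
This choice is allowed, since the Hermite function $H$ is $\phi$
times a monic polynomial of degree $n-2$. Integrating by parts
$n-2$ times and using $\int\phi^2\,dz=1/(2\sqrt\pi)$, we get
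\begin{equation}
\int w_jH\,dz=\begin{cases}
0, & j<n-1,\\
2^{1-n}(n-2)!/\sqrt\pi, & j=n-1.
\end{cases}
\label{eqn:orth}
\end{equation}
Fix distinct $y_1,\dots,y_{n-1}$. As a function of $y_n$, the sign
$\chi_n$ is a step function. Its jump at $y_j$ is
$2(-1)^{n-1-j}\chi_{n-2}(y^{(j)})$, where $y^{(j)}$ is $y$ with
$y_j$ and $y_n$ deleted. Indeed ${\rm sgn}(y_n-y_j)$ jumps by $2$,
and the two factors that compare another $y_i$ with $y_j$ and
$y_n$ have product $1$ if $i<j$ and $-1$ if $j<i<n$. Therefore
\[
\int\chi_n(y)w_n(y_n)\,dy_n
=2\sum_{j<n}(-1)^{n-1-j}\chi_{n-2}(y^{(j)})H(y_j).
\]
Insert this in (\ref{eqn:sign}) and integrate the $j$th term over
$y_j$. By (\ref{eqn:orth}) only $j=n-1$ remains, and so
\begin{equation}
A_n=\frac{2^{2-n}(n-2)!}{\sqrt\pi}\,A_{n-2},\qquad A_0=A_1=1.
\label{eqn:rec}
\end{equation}
Since $a_n=2^{n-1}(n-2)!\,a_{n-2}/\sqrt\pi$ and $a_0=a_1=1$, the
sequence $2^{-n(n-1)/2}a_n$ also satisfies (\ref{eqn:rec}). This
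proves (\ref{eqn:A}).

Only the error terms in (ii) are left. Fix $x\in W$ and put
$G(\delta)=\int_WD_\infty(\delta x,y)\,d^ny$ for real $\delta$. By
(\ref{eqn:one}) we may differentiate under the integral, so $G$ is
smooth. The substitution $y\mapsto(-y_n,\dots,-y_1)$ preserves $W$
and reverses the rows of the determinant. As $\phi$ is even, it
gives $G(-\delta)=(-1)^dG(\delta)$. By (\ref{eqn:Nlim}) the Taylor
expansion of $G$ at $0$ starts with $A_nb_n(x)\delta^d$, and by
parity it has no term of degree $d+1$. Setting $\delta=t^{-1/2}$
gives (\ref{eqn:N}). Finally, (\ref{eqn:mvt}) with
$h_i(z)=e^{zy_i/t}$ gives, for fixed $x$ and $y$,
\[
\det\left(e^{x_jy_i/t}\right)
=b_n(x)\,t^{-d}\big(\Delta(y)+{\cal O}(1/t)\big).
\]
With (\ref{eqn:exp}) and (\ref{eqn:N}) this yields
(\ref{eqn:gt}), and the proof is complete.

The GOE is the ensemble of real symmetric $n\times n$ matrices $M$
with weight $e^{-{\rm Tr}M^2/2}$. The density $g_n^{\rm GOE}$ of
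its unordered eigenvalues is proportional to
$e^{-|y|^2/2}|\Delta(y)|$ \cite{Meh}. By (\ref{eqn:A}), the
function (\ref{eqn:g0}) is a probability density on $W$. Hence
\[
g_n(1;y|0)=n!\,g_n^{\rm GOE}(y),\qquad y\in W,
\]
which is the identification made in \cite{KT01}. The transition
density given there for walkers that never meet also follows,
since (\ref{eqn:N}) implies
${\cal N}_n(t;y)/{\cal N}_n(t+\tau;x)\to b_n(y)/b_n(x)$ as
$t\to\infty$.

The ingredients of the proof are classical. Formula
(\ref{eqn:mvt}) is a weak form of Schwarz's theorem, in which
$\eta_{ij}$ can be taken independent of $i$ \cite{PS}. The sum
over jumps that leads to (\ref{eqn:rec}) corresponds to the row
expansion of de Bruijn's Pfaffian \cite{dB55}, and the pairing of
a Hermite function with its derivative comes from Mehta's
treatment of the GOE \cite{Meh}. Using that pairing in the last
variable alone avoids the Pfaffian and the separate treatment of
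odd $n$. What we add is this shortcut and the use of
(\ref{eqn:mvt}) on the interpolated lattice kernel; we have not
found either in the earlier proofs. For fixed $r$, part (iii) is
known \cite{KT02,EK08,DW10}. We obtain only the leading term of
the lattice formula (\ref{eqn:V}), not the ${\cal O}(1/m)$
correction of \cite{KGV00,Fei18}, and we do not treat convergence
of whole paths.

To summarize, for a fixed number of vicious walkers the exact
formula (\ref{eqn:key}) reduces the scaling limit to the
one-walker estimate (\ref{eqn:one}), whether the rescaled starting
points stay distinct or all tend to the origin. The recursion
(\ref{eqn:rec}) supplies the constant, and a reflection supplies
the ${\cal O}(1/t)$ error in the survival probability.

\end{document}
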